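\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pv}{\bm{p}}
\newcommand{\xv}{\bm{x}}
\newcommand{\Pv}{\bm{P}}
\newcommand{\ph}{\hat{p}}
\newcommand{\phv}{\hat{\bm{p}}}
\newcommand{\uv}{\bm{\upsilon}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SoO}{\mathit{SoO}}

\title{A Short Proof of the Stability of Weighted Majority Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Weighted Majority Voting} (WMV) weighs each source by the log-odds of its \emph{trustworthiness}, the probability that it is right. Bai, Wang, Muller, Cheng and Chen bounded the accuracy that is lost when an unbiased estimate, called \emph{trust}, is used instead. Their argument for this \emph{Stability of Optimality} theorem uses convexity to pass to an extreme distribution on a hypercube, and then estimates the accuracy at each vertex. We give a short, self-contained proof of the same bounds that needs none of these steps. It rests on one observation: once the weights are fixed, the error probability of the vote is an affine function, with nonnegative coefficients, of the error probability of any one source. The proof also shows that the radius of the support can be replaced by the mean absolute deviation.
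\end{abstract}

\section{Introduction}

A decision maker who consults several independent sources on a binary question does best by taking a weighted vote, with weights computed from the trustworthiness of the sources~\cite{NP}. Usually only estimates of these values are at hand. How much accuracy does this cost?

Bai et al.~\cite{Bai} answer the question for unbiased estimates, with two theorems. \emph{Stability of Correctness} says that the accuracy which the decision maker computes from trust is, on average, the accuracy actually obtained. \emph{Stability of Optimality}, the harder of the two, bounds the further accuracy that could be gained by learning the true trustworthiness. The bound is an explicit fraction of the decision maker's own error probability, so it remains informative when errors are rare.

In this paper, we prove both theorems from the definitions, with the original constants. The obstacle in the second is that revealing the trustworthiness changes two things at once: the weights, and the distribution of the votes. We undo these changes separately. First we keep the weights and restore the distribution, one source at a time. Each source costs one explicit factor. Then we restore the weights, which costs nothing because WMV is optimal. The factors are independent, and multiplying their expectations gives the theorem.

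Section~\ref{sec:related} compares this argument with earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sens} proves the two steps. Section~\ref{sec:stab} derives the stability theorems.

\section{Related Work}\label{sec:related}

The optimality of log-odds weights is due to Nitzan and Paroush~\cite{NP}. Our Lemma~\ref{lem:trust} is a case of their result, and we include its standard proof by pairing opposite outcomes, as in Berend and Kontorovich~\cite[Lemma~2]{BK}. For known trustworthiness, the error of the optimal rule is estimated in~\cite{BK,KA}.

Estimated weights are also treated in~\cite{BK}. The proof of Theorem~10 there keeps the rule fixed, exchanges the true distribution of the votes for the estimated one, and pays for the exchange with a sum of mean absolute deviations. That cost is additive, whereas Stability of Optimality calls for a multiplicative one. We obtain it from the pivotal decomposition of reliability theory~\cite{BP}, that is, by conditioning on one component. The resulting Lemma~\ref{lem:worth} is a version for unequal parameters of an inequality familiar in percolation~\cite[Chapter~2]{Gr}: $\prob_t(A)\le (t/s)^n\,\prob_s(A)$ for an increasing event $A$ on $n$ bits and $0<s\le t\le 1$. We claim no novelty for either lemma, only for using them to shorten the proof.

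The closest work is that of Bai et al.~\cite{Bai}, to whom the framework and Theorems~\ref{thm:soc} and~\ref{thm:soo} belong. Theirs is the only earlier proof of Theorem~\ref{thm:soo} that we know. It is published as a sketch with four stages. The optimal accuracy is shown to be convex in each coordinate (their Lemma~1). The distribution of trustworthiness is then replaced by an extreme one on the $2^n$ vertices of a hypercube (their Lemma~4, a bound of Edmundson--Madansky type~\cite{Ma}). An interpolation inequality (their Corollary~1) is used to bound the accuracy at each vertex in terms of the accuracy at the center. Finally, these bounds are combined by a calculation that the sketch omits. We keep their idea of comparing with the center. Because we make the comparison directly and at every point, the convexity, the extreme distribution, the interpolation and the sum over vertices all drop out. Mean absolute deviations, which appear in our proof, were used to refine bounds of Edmundson--Madansky type by Ben-Tal and Hochman~\cite{BH}.

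\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{Bai}. There are $n$ independent sources, and source $s_i$ is right with probability $p_i\in[0,1]$, its \emph{trustworthiness}. An \emph{indicator vector} $\uv\in\{-1,1\}^n$ records which sources are right ($\upsilon_i=1$) and which are wrong. Its probability is
\[
\prob_{\pv}(\uv)=\prod_{i:\upsilon_i=1}p_i\prod_{i:\upsilon_i=-1}(1-p_i).
\]
The decision maker's estimate of $\pv$ is the \emph{trust} vector $\phv\in[\frac12,1)^n$, which is fixed throughout. (The lower limit is assumed in~\cite{Bai}, and the bounds to be proved divide by $1-\ph_i$.)

\begin{definition}[Weighted Majority Voting]\label{def:wmv}
WMV with parameter $\xv\in[0,1]^n$ gives $s_i$ the weight $w_i=\log\frac{x_i}{1-x_i}$ if $x_i\ge\frac12$, and the weight $0$ otherwise. If some $x_i$ equals $1$, the first such source instead gets weight $1$ and all others get weight $0$. The loss $\ell_{\xv}(\uv)$ is $1$, $\frac12$ or $0$ according as $\sum_i w_i\upsilon_i$ is negative, zero or positive. The \emph{error} and the \emph{accuracy} are
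\[
e(\xv,\pv)=\sum_{\uv}\ell_{\xv}(\uv)\,\prob_{\pv}(\uv),
\qquad
\omega(\xv,\pv)=1-e(\xv,\pv).
\]
\end{definition}

Thus the first argument sets the weights and the second sets the distribution of the votes. As in~\cite{Bai}, sources rated below $\frac12$ are ignored, and with more than two options accuracy refers to the worst case, in which the wrong sources agree. Ties are settled by a fair coin.\footnote{The formula for accuracy displayed in~\cite{Bai} does not treat ties separately. Read literally, it would give accuracy $1$ to a single source with $p_1=\frac12$. Our proofs work unchanged for any tie rule that keeps (A) and (B), such as siding with $s_1$.} Since the weights are nonnegative and $\sum_i w_i\upsilon_i$ changes sign with $\uv$, we have:
\begin{itemize}
\item[(A)] changing $\upsilon_i$ from $1$ to $-1$ does not decrease $\ell_{\xv}(\uv)$;
\item[(B)] $\ell_{\xv}(\uv)+\ell_{\xv}(-\uv)=1$.
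\end{itemize}

\begin{example}\label{ex:run}
Let $\phv=(0.8,0.75,0.7)$. The odds are $4$, $3$ and $\frac73$, so any two sources outweigh the third. WMV is then simple majority, and $e(\phv,\phv)=0.155$.
\end{example}

\section{Parameter Sensitivity}\label{sec:sens}

We need one inequality for each argument of $e$.

\subsection{Trustworthiness Sensitivity Analysis}

With the weights fixed, halving the error of one source can at best halve the error of the vote. In general:

\begin{lemma}\label{lem:worth}
For all $\xv,\pv\in[0,1]^n$,
\[
e(\xv,\pv)\ \ge\ e(\xv,\phv)\prod_{i=1}^n r_i,
\qquad\text{where } r_i=\min\Bigl\{1,\frac{1-p_i}{1-\ph_i}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $\xv$ and any trustworthiness values for the sources other than $s_i$. Let $a$ be the error when $\upsilon_i$ is set to $1$, and $a+b$ the error when it is set to $-1$. Then $a\ge0$, and $b\ge0$ by (A). When $s_i$ has trustworthiness $p_i$, the error is
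\[
a+b(1-p_i)\ \ge\ r_i\bigl(a+b(1-\ph_i)\bigr),
\]
by comparing term by term. The right side is $r_i$ times the error when $s_i$ has trustworthiness $\ph_i$. Apply this for $i=1,\dots,n$ in turn.
\end{proof}

In Example~\ref{ex:run}, with $\xv=\phv$ and only $p_1$ varying, the error is $0.075+0.4(1-p_1)$. Here $0.075$ is the chance that $s_2$ and $s_3$ are both wrong, and $0.4$ is the chance that exactly one of them is.

\subsection{Trust Sensitivity Analysis}

With the distribution of the votes fixed, the matching weights are best.

\begin{lemma}[Nitzan and Paroush~\cite{NP}]\label{lem:trust}
For all $\xv\in[0,1]^n$, we have $e(\xv,\phv)\ge e(\phv,\phv)$.
\end{lemma}

\begin{proof}
By (B), each pair $\{\uv,-\uv\}$ contributes to $e(\xv,\phv)$ a weighted average of $\prob_{\phv}(\uv)$ and $\prob_{\phv}(-\uv)$. For $\xv=\phv$ it contributes the smaller of the two, because then $\sum_i w_i\upsilon_i=\log\bigl(\prob_{\phv}(\uv)/\prob_{\phv}(-\uv)\bigr)$.
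\end{proof}

\section{Stability}\label{sec:stab}

\subsection{Parameter Distributions}

Trustworthiness is now a random vector $\Pv=(P_1,\dots,P_n)$ in $[0,1]^n$. Throughout this section we assume, as Bai et al.\ do, that the $P_i$ are independent\footnote{In~\cite{Bai} this assumption is stated in the proofs of Theorem~1 and Lemma~4.} and that trust is \emph{unbiased}: $\E(\Pv)=\phv$. The distributions need not be discrete or symmetric.

\subsection{Stability of Correctness}

The first theorem is immediate, and our proof of it is the one indicated in~\cite{Bai}.

\begin{theorem}[Stability of Correctness~\cite{Bai}]\label{thm:soc}
$\E\,\omega(\phv,\Pv)=\omega(\phv,\phv)$.
\end{theorem}

\begin{proof}
By independence, $\E\,\prob_{\Pv}(\uv)=\prob_{\phv}(\uv)$. Multiply by $1-\ell_{\phv}(\uv)$ and sum over $\uv$.
\end{proof}

\subsection{Stability of Optimality}

The expected gain from learning the trustworthiness before setting the weights is
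\[
\SoO(\Pv)=\E\,\omega(\Pv,\Pv)-\E\,\omega(\phv,\Pv).
\]

\begin{theorem}[Stability of Optimality~\cite{Bai}]\label{thm:soo}
If each $P_i$ takes its values in $[\ph_i-\delta_i,\ph_i+\delta_i]\subseteq[0,1]$, then
\begin{align}
\SoO(\Pv)&\le\bigl(1-\omega(\phv,\phv)\bigr)\left(1-\prod_{i=1}^n\Bigl(1-\frac{\delta_i}{2(1-\ph_i)}\Bigr)\right)\label{eq:strong}\\
&\le\frac{1-\omega(\phv,\phv)}{2}\sum_{i=1}^n\frac{\delta_i}{1-\ph_i}.\label{eq:weak}
\end{align}
\end{theorem}

\begin{proof}
Write $z^+=\max\{z,0\}$. Lemma~\ref{lem:worth} with $\xv=\pv=\Pv$, followed by Lemma~\ref{lem:trust}, gives
\begin{equation}\label{eq:point}
e(\Pv,\Pv)\ \ge\ e(\Pv,\phv)\prod_i R_i\ \ge\ e(\phv,\phv)\prod_i R_i,
\qquad R_i=1-\frac{(P_i-\ph_i)^+}{1-\ph_i}.
\end{equation}
By Theorem~\ref{thm:soc} and the independence of the $R_i$,
\begin{equation}\label{eq:avg}
\SoO(\Pv)=e(\phv,\phv)-\E\,e(\Pv,\Pv)\ \le\ e(\phv,\phv)\Bigl(1-\prod_i\E R_i\Bigr).
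\end{equation}
Since $P_i-\ph_i$ has mean zero, $\E(P_i-\ph_i)^+=\frac12\E|P_i-\ph_i|\le\frac12\delta_i$. Hence $\E R_i\ge1-t_i$, where $t_i=\frac{\delta_i}{2(1-\ph_i)}\in[0,\frac12]$. This proves~\eqref{eq:strong}, and the union bound $1-\prod_i(1-t_i)\le\sum_i t_i$ gives~\eqref{eq:weak}.
\end{proof}

This completes the proof of the results of Bai et al. They ask what can be said beyond the assumption on the support. We used that assumption only after~\eqref{eq:avg}, so the same proof gives a bound without it.

\begin{corollary}\label{cor:mad}
Let $P_i$ have mean absolute deviation $d_i=\E|P_i-\ph_i|$ and standard deviation $\sigma_i$. Whatever the supports in $[0,1]$,
\[
\SoO(\Pv)\le e(\phv,\phv)\left(1-\prod_{i=1}^n\Bigl(1-\frac{d_i}{2(1-\ph_i)}\Bigr)\right)
\le\frac{e(\phv,\phv)}{2}\sum_{i=1}^n\frac{\sigma_i}{1-\ph_i}.
\]
\end{corollary}

\begin{proof}
Substitute $\E R_i=1-\frac{d_i}{2(1-\ph_i)}$ in~\eqref{eq:avg}. These numbers lie in $[0,1]$ because the $R_i$ do. Now use the union bound and $d_i\le\sigma_i$.
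\end{proof}

In Example~\ref{ex:run}, let each $P_i$ be uniform on $[\ph_i-0.05,\ph_i+0.05]$. Then the bound~\eqref{eq:strong} is about $0.043$, and the first bound of Corollary~\ref{cor:mad} is about $0.023$. For other distributions,~\eqref{eq:strong} can be an equality.

\begin{example}
Let $n\ge2$. Let $P_1=\ph_1$ be constant with $\ph_1/(1-\ph_1)>3^{n-1}$, and let $P_2,\dots,P_n$ be uniform on $\{\frac12,1\}$. Thus $\delta_1=0$, while $\ph_i=\frac34$ and $\delta_i=\frac14$ for $i\ge2$. Under trust, $s_1$ outweighs all the other sources together, so $e(\phv,\phv)=1-\ph_1$. With $\Pv$ revealed, WMV errs exactly when $P_2=\dots=P_n=\frac12$ and $s_1$ is wrong. Hence $\SoO(\Pv)=(1-\ph_1)(1-2^{1-n})$, which is the right side of~\eqref{eq:strong}.
\end{example}

Finally, the convention of~\cite{Bai} that weights are nonnegative, which we used through (A), is needed for the theorem itself. Take $n=1$ and $P_1$ uniform on $\{\frac14,\frac34\}$. A rule allowed to reverse the vote would gain $\frac14$ from learning $P_1$, whereas the right side of~\eqref{eq:strong} is $\frac18$.

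\section{Conclusion and Future Work}

Stability of Optimality follows by taking expectations in the pointwise inequality~\eqref{eq:point}. That inequality uses two facts about WMV: a source turning wrong never helps the vote, and the matching weights are optimal. The product in the bound comes from independence. The factor $\frac12$ appears because only upward deviations of trustworthiness can reduce the error, and under unbiased trust they make up half of the mean absolute deviation.

Inequality~\eqref{eq:point} holds for every outcome of $\Pv$, whether or not trust is unbiased and the $P_i$ are independent. To bound $\SoO$ without those assumptions, one would also need a substitute for Theorem~\ref{thm:soc}. We leave this for future work.

\end{document}
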